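# Efficiency Is Undecidable in Repeated Network Games with Local Payoffs and Bounded Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted repeated games on a network. The payoff of a player depends only on her own action and on those of her neighbors, which she observes perfectly. Neighbors exchange messages from fixed finite sets, or none at all. We exhibit a 2-connected network of 19 players on which no algorithm can decide, given the stage game, whether patient players can approach the surplus-maximizing payoff in equilibrium. Nor can any algorithm approximate, to a prescribed precision, the limit set of equilibrium payoffs or the long-run minmax. The same holds on every 2-connected network that contains ours as an induced subgraph, hence on almost all networks. It holds for Nash and for sequential equilibrium, and under the full-dimensionality assumption of the folk theorem.

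**Keywords:** Folk theorem, Networks, Repeated games, Secret correlation, Undecidability.

**JEL Codes:** C72, C73, D85

## Introduction

Folk theorems on networks describe payoffs that patient players can sustain when each of them sees only her neighbors. Benso [3] gives such a theorem for 2-connected networks, with messages from infinite sets sent to any subset of neighbors. It covers the feasible payoffs above the independent minmax. In general these are not all the equilibrium payoffs, because the neighbors of a player can coordinate through players she does not see and hold her below that level. This paper asks what the whole set is.

If messages may be as long as the game requires, the punishment level is easy to find. On a 2-connected network the opponents of a player remain connected without her. One of them can draw action profiles in advance and have them passed on privately. The player is then held to her correlated minmax, the value of a linear program. If messages are bounded, the opponents must keep producing shared secrets through links of limited capacity. One might expect a formula in terms of flows or entropies.

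We show that no computable description exists. Fix a 2-connected network that contains a certain 19-vertex graph as an induced subgraph, and fix finite message sets. From any Turing machine we construct a stage game on this network. If the machine halts, sequential equilibria approach the unique surplus-maximizing payoff. If it does not, every Nash equilibrium loses at least one unit of surplus, at every discount factor. These games have no state variable and no noise, and *every player observes every action that affects her payoff*. The action sets and the integer payoffs depend on the machine and are not uniformly bounded.

The idea is the following. Player 0 either works or bets on what ten of her neighbors will do. To deter her, they must act unpredictably but in a prescribed correlated way. This forces them to decode several functions of one random word from seven relays. We choose these functions so that every sufficiently accurate code, linear or not, contains permutations of the time axis that nearly pass a given test on a free group. Whether such permutations exist is undecidable, by the theorem of Bowen, Chapman, Lubotzky and Vidick that refuted the Aldous–Lyons conjecture [8, 9].

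The main difficulty is that players can spend a small share of their capacity on arbitrary side communication. A code therefore needs to work only on an exponentially small fraction of the words. We convert this weak information into a statement about *all* triples from a large set, and recover the permutations from that statement.

**Related literature.** Renault and Tomala [21] identified 2-connectedness as the condition for a Nash folk theorem with local monitoring. Communication is added in [2, 3, 16], and Laclau, Renou and Venel [17] study the subset broadcasts used in [3]. Local payoffs are the setting of [15, 20].

The closest work on punishment levels is by Gossner and Tomala [12]. They give an entropy formula for the long-run minmax when the punishers observe one another perfectly, and our entropy accounting follows theirs. Gossner and Hörner [11] determine when this level equals the independent minmax. Computing the independent minmax is NP-hard [6], but it is possible. The undecidability results of [4, 7] concern games played on a graph of states.

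In information theory, group relations were encoded in entropies by Li [18], Kühne and Yashfe [14], and Yashfe [22]. They prove that exact feasibility questions are undecidable, whereas we need a gap. The recent preprint [23] constructs a noisy Gaussian relay network with uncomputable capacity. We use none of these results. Our decoding problem is a form of index coding [1]. Its analysis uses dependent random choice [10], Håstad's three-query test [13] and self-correction [5].

Section 1 presents the model and Section 2 the main result. Section 3 constructs the game and the strategy. Section 4 gives their properties, and Section 5 proves the main result. Two lemmata are proved in the appendices.

## 1. The model

The data are:

- a set $N$ of $n$ players and an undirected graph $G$ on $N$, in which $\mathcal N_i$ is the set of neighbors of $i$;
- finite action sets $A_i$ with $|A_i|\ge2$;
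- integer payoff functions $u_i$, which are *local*: $u_i(a)$ depends only on $a_i$ and $(a_j)_{j\in\mathcal N_i}$;
- for each $i$ and each nonempty $X\subseteq\mathcal N_i$, a nonempty finite message set $\mathcal M_{i,X}$. Singletons mean that there is no communication.

At each stage the players simultaneously choose their actions, and each $i$ sends one message to each $X$. A player then observes her neighbors' actions and the messages sent to sets that contain her. Since payoffs are local, observing her own payoff adds nothing. Players have perfect recall and use behavior strategies. There is no correlation device.

The payoff of $i$ in the repeated game is
$$\gamma_{\delta,i}=\mathbb E\Big[(1-\delta)\sum_{t\ge1}\delta^{t-1}u_i(a^t)\Big].$$
In a sequential equilibrium, strategies and beliefs are pointwise limits of completely mixed strategies and their Bayesian beliefs. The *limit set* of an equilibrium concept is the set of cluster points of its payoffs as $\delta\to1$.

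Let $V^*$ be the set of feasible payoffs that give each player strictly more than her independent one-shot minmax. The discounted and long-run minmax levels are
$$w_i(\delta)=\inf_{\sigma_{-i}}\sup_{\sigma_i}\gamma_{\delta,i}(\sigma),\qquad w_i=\liminf_{\delta\to1}w_i(\delta).$$
Every Nash equilibrium gives player $i$ at least $w_i(\delta)$. Entropies $H$ and logarithms are binary.

## 2. The main result

The network $G_0$ consists of player $0$, a *hub*, ten *guards* $1,\dots,10$, and seven *relays* $\mathsf C,\mathsf E,\mathsf X,\mathsf Y,\mathsf D_1,\mathsf D_2,\mathsf D_3$. Player 0 is linked to all guards, and the hub is linked to all relays. The only other links are the following, where $r=1,2,3$.

| Guard | 1 | 2 | 3 | 4 | 5 | 6 | 7 | $7+r$ |
|---|---|---|---|---|---|---|---|---|
| Relays | $\mathsf C$ | $\mathsf E$ | $\mathsf C,\mathsf E$ | $\mathsf X$ | $\mathsf C,\mathsf X$ | $\mathsf Y$ | $\mathsf C,\mathsf Y$ | $\mathsf C,\mathsf E,\mathsf D_r$ |

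Removing any one vertex leaves $G_0$ connected, so it is 2-connected.

**Definition 1.** A *test* is a triple $(\Sigma,K,\mathcal P)$. Here $\Sigma$ is a finite set, $K$ is a finite subset of the free group on $\Sigma$, and $\mathcal P$ is a nonempty family of subsets of $K$. In a right action of the free group on a nonempty finite set, a point $t$ *passes* if $\{w\in K:t\cdot w=t\}\in\mathcal P$.

**Theorem 1 ([8, 9]).** *An algorithm maps each Turing machine to a test and a rational $\lambda\in(0,1)$ with the following properties. If the machine halts, there is a finite action in which every point passes. If it does not halt, then in every finite action at least a fraction $\lambda$ of the points fail.*

This combines Theorems 7.3 and 7.4 of [8]; the latter is proved in [9]. There a test is a lottery over finitely many conditions of this form. We have taken their conjunction, which preserves both conclusions. If the conjunction cannot be satisfied, use $K=\{1\}$ and $\mathcal P=\{\varnothing\}$ instead.

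**Theorem 2.** *Fix a 2-connected network $G$ that contains $G_0$ as an induced subgraph, and fix finite message sets. Let $v^*$ give $0$ to player 0 and $1$ to every other player. An algorithm maps each Turing machine to a stage game on $G$ with local integer payoffs. In this game $V^*$ has nonempty interior, $v^*$ is the unique feasible payoff that maximizes the sum of payoffs, and the following hold.*

1. *If the machine halts, there is a strategy profile that is a sequential equilibrium for every $\delta$ and whose payoff tends to $v^*$ as $\delta\to1$. Moreover, $w_0=0$.*
2. *If the machine does not halt, then $w_0(\delta)\ge1$ for every $\delta$. In every Nash equilibrium the sum of payoffs is at most $\sum_iv^*_i-1$.*

The proportion of graphs on $n$ labeled vertices that are 2-connected and contain an induced $G_0$ tends to one. So the theorem applies to almost all networks.

**Corollary.** *Fix $G$ and the message sets as in Theorem 2. Consider the stage games with local integer payoffs for which $V^*$ has nonempty interior and the surplus-maximizing payoff is unique. For Nash and for sequential equilibrium:*

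*(a) It is undecidable whether the limit set contains the surplus-maximizing payoff. No algorithm approximates $w_0$, or the limit set in Hausdorff distance for the sup norm, within $1/3$.*

*(b) No algorithm produces, for each game, a sequence of lower bounds converging to $w_0$.*

*(c) No algorithm assigns to each game a rational $\delta$ such that, whenever the limit set contains the surplus-maximizing payoff, some equilibrium payoff at $\delta$ is within $1/2$ of it.*

Part (b) excludes formulas of the kind found in [12]. Such a formula minimizes a computable continuous function over a product of simplices of computable dimension, under finitely many weak inequalities between such functions. Its value can always be approximated from below.

## 3. The equilibrium strategy

Fix a Turing machine, and let $(\Sigma,K,\mathcal P)$ and $\lambda$ be given by Theorem 1. We define a communication protocol, then the stage game, and then the strategy. Vectors are over $\mathbb F_2$, and their products are coordinatewise.

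### The communication protocol

**Indices.** Let $W$ be a finite set of reduced words that is closed under prefixes and contains $1$, $K$, the generators and their inverses. Put
$$\mathcal T=\{(w_1,w_2,w_3)\in W^3:w_1w_2=w_3\}.$$
Choose *distinct* integers $\ell_w\ge2|\mathcal T|+3$ for $w\in W$, and set
$$I=\{(w,p):w\in W,\ 1\le p\le\ell_w\},\qquad m=|I|.$$
The index $(w,p)$ has *type* $w$. Write $j_w=(w,1)$. Reserve the following pairwise distinct indices:

- for each $\alpha=(w_1,w_2,w_3)\in\mathcal T$, an index $i_\alpha$ of type $w_1$ and an index $i'_\alpha$ of type $w_3$;
- for each $w\in K$, three indices $i_{w,1},i_{w,2},i_{w,3}$ of type $w$.

For $z\in\mathbb F_2^I$, define the shift $z^+$ by $z^+(w,p)=z(w,p+1)$ for $p<\ell_w$, and $z^+(w,\ell_w)=0$.

**Labels and letters.** A *label* is a map $l:K\to\{0,1,2,3\}$ with $l^{-1}(0)\in\mathcal P$. A *letter* is a triple $s=(\xi,x,y)$, where
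$$\xi=(e,f,g),\qquad x=(x^0,x^1,x^2,x^3),\qquad y=(y^0,y^1,y^2,y^3),$$
and all eleven components lie in $\mathbb F_2^I$.

Given $l$ and $\xi$, define $e'\in\mathbb F_2^I$ by
$$e'(i_\alpha)=f(j_{w_2}),\qquad e'(i'_\alpha)=e(j_{w_2}),\qquad e'(i_{w,l(w)})=e(j_w)\ \text{ if }l(w)\ne0.$$
Its other coordinates are zero. The three *mask pairs* are
$$(a^1,b^1)=(e,f),\qquad(a^2,b^2)=(e^+,f^+),\qquad(a^3,b^3)=(e',g).$$
The *probes* are
$$x\langle r\rangle=x^r+a^rx^0,\qquad y\langle r\rangle=y^r+b^ry^0\qquad(r=1,2,3).$$
The *syndrome* $h_l(\xi)$ lists the following bits:

- $g(i_\alpha)+g(i'_\alpha)$, for each $\alpha\in\mathcal T$;
- $e(j_w)+f(j_w)$, for each $w\in K$ with $l(w)=0$;
- $g(i_{w,l(w)})$, for each $w\in K$ with $l(w)\ne0$.

For a fixed label, the masks and the syndrome are linear in $\xi$.

**Demands and rates.** Each guard has a *demand*, which is a function of $(l,s)$.

| Guard | 1 | 2 | 3 | 4 and 7 | 5 and 6 | $7+r$ |
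|---|---|---|---|---|---|---|
| Demand | $(l,h_l(\xi))$ | $e$ | $\xi$ | $x$ | $y$ | $(l,\xi,x\langle r\rangle,y\langle r\rangle)$ |

The demands of any nine guards determine $(l,s)$. The *rates* of the relays are
$$R_{\mathsf C}=6,\qquad R_{\mathsf X}=R_{\mathsf Y}=4,\qquad R_{\mathsf E}=R_{\mathsf D_r}=1.$$

All these maps are applied to words letter by letter. A component of a word of length $q$ is a vector indexed by the set of *slots* $\Lambda=\{1,\dots,q\}\times I$. We write $d=qm=|\Lambda|$.

**Definition 2.** A *protocol* of length $q$ consists of jointly distributed finite random variables: a word $L$ of $q$ labels, a word $S$ of $q$ letters, and a message $M_c$ for each relay $c$. It is *$\eta$-accurate* if

- (P1) $H(S)\ge(11-\eta)d$;
- (P2) $H(M_c)\le R_cd$ for every relay $c$;
- (P3) the demand word of each guard has entropy at most $\eta d$ given the messages of her relays.

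It is *exact* if $L$ is deterministic, $S$ is uniform, each $M_c$ is an $R_cd$-bit function of $S$, and each demand word is a function of the messages of that guard's relays.

### The stage game

Every player other than 0 chooses one *gift bit* for each of her neighbors. For each $i\ne0$, fix a neighbor $\nu(i)\ne0$. Let $\kappa$ be an integer such that all the gift bits and messages of one stage can be recorded in $\kappa$ bits. It depends only on $G$ and the message sets. Put
$$\eta=\Big(\frac{\lambda}{10^8m^4}\Big)^4,\qquad k=\Big\lceil\frac{\kappa+4}{\eta}\Big\rceil,\qquad Q=2^{11mk}.$$

The hub, the relays and the guards also choose a *main action*:

- the hub chooses $k$ letters;
- relay $c$ chooses $R_cmk$ bits;
- each guard chooses $k$ values of her demand.

Players outside $G_0$ choose only gift bits. Player 0 either *works* or *bets* on one of the $Q$ tuples of $k$ letters.

From the main actions at stage $t$ we read $k$ labels $L_t$ and $k$ letters $S_t$. We take $(l,\xi)$ from guard 8, $x$ from guard 4 and $y$ from guard 6. The stage is *consistent* if every guard plays her demand for $(L_t,S_t)$.

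Let $b$ be an integer such that each guard has at most $2^b$ main actions, and set
$$\varepsilon=\frac1{10+2b},\qquad\rho=\frac1{11mk},\qquad B=\frac1{\rho\varepsilon}.$$
Player 0 gets $0$ if she works. If she bets on $s$, she gets
$$B\big(Q\,\mathbf 1\{S_t=s\}-1+\mathbf 1\{\text{the stage is inconsistent}\}\big).$$
Each $i\ne0$ gets the gift bit that $\nu(i)$ chose for her. In addition, guard 1 loses $2BQ$ whenever player 0 bets. These payoffs are local and integer, and they are computable from the machine.

### The strategy

Suppose that an exact protocol of length $q$ exists. Divide time into blocks of $q$ stages. The $k$ letters per stage serve to run $k$ copies of the protocol in parallel.

After every history, all gift bits equal 1, all messages are constant, and the hub draws her letters uniformly and independently. In each block after the first, every relay plays her encoding of the hub's words from the previous block. In the first block, relays play a fixed action.

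*Phase I: start-up.* In the first two blocks the guards play their demands for the protocol's labels and the zero letters. Player 0 bets on the zero letters.

*Phase II: cooperation.* From the third block on, each guard decodes what her relays played in the previous block and plays the resulting demand words. Decoding maps are extended arbitrarily to inputs that should not occur. Player 0 works after every history.

## 4. Properties

**Lemma 1.** *If the machine halts, an exact protocol exists.*

*Proof.* See Appendix A. ∎

**Lemma 2.** *If the machine does not halt, there is no $\eta$-accurate protocol of any length.*

*Proof.* See Appendix B. ∎

The next result extracts a protocol from arbitrary strategies that keep the payoff of player 0 low.

**Proposition 1.** *Suppose that the machine does not halt. Against any strategies of the others, player 0 has a strategy whose expected average payoff over the first $T$ stages is at least 1 for every $T$.*

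*Proof.* Let player 0 send constant messages. At each stage, independently, she works with probability $1-\rho$. Otherwise she bets on the most likely value of $S_t$ given her history $h_0^t$. She bets rarely because the guards see her action and could learn from it. Her action at one stage has entropy at most $1+\rho\log Q=2$.

Let $\varepsilon_t$ be the probability that stage $t$ is inconsistent, and put
$$p_t=\mathbb E\max_s\mathbb P(S_t=s\mid h_0^t)\ge1/Q.$$
Her expected payoff at stage $t$ is $(Qp_t-1+\varepsilon_t)/\varepsilon$. Suppose that its average over $t\le T$ is below 1. Then the averages of $\varepsilon_t$ and of $Qp_t-1$ are both below $\varepsilon$.

Let $L$ and $S$ be the words of length $kT$ read from these stages, so that $d=kTm$. Let $M_c$ be the sequence of main actions of relay $c$. We show that they form an $\eta$-accurate protocol. Condition (P2) is immediate.

Player 0 observes the past values of $S_t$. Entropy is at least min-entropy, so Jensen's inequality gives
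$$H(S)\ge\sum_tH(S_t\mid h_0^t)\ge-\sum_t\log p_t\ge T(11mk-1).$$
This proves (P1).

Fix a guard $j$, with history $h_j^t$ and main action $O_t$. At a consistent stage, $O_t$ is a fixed function of the actions of the other nine guards. Given the complete history, her action is independent of theirs, and its law depends only on $h_j^t$. Hence
$$1-\varepsilon_t\le\mathbb E\max_o\mathbb P(O_t=o\mid h_j^t).$$
Write $H_2$ for the binary entropy function. Fano's inequality and concavity give
$$\sum_tH(O_t\mid h_j^t)\le T\big(H_2(\varepsilon)+\varepsilon b\big)\le T.$$

Since $G_0$ is an induced subgraph, her history consists of her own main actions, those of her relays, the actions of player 0, and some gift bits and messages. By the chain rule, $(O_t)_{t\le T}$ has entropy at most $T(1+2+\kappa)$ given the messages $M_c$ of her relays.

Finally, $O_t$ equals her demand for $(L_t,S_t)$ at every consistent stage. By Fano's inequality again, her demand word has entropy at most $T$ given $(O_t)_{t\le T}$. So it has entropy at most $T(\kappa+4)\le\eta d$ given the messages of her relays. This proves (P3) and contradicts Lemma 2. ∎

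## 5. Proof of the main result

*Proof of Theorem 2.* **The stage game.** We have $u_0\le BQ\,\mathbf 1\{0\text{ bets}\}$. Therefore
$$\sum_iu_i\le n-1-BQ\,\mathbf 1\{0\text{ bets}\}\le n-1-u_0.\tag{1}$$
The value $n-1$ is attained exactly when player 0 works and every $i\ne0$ receives her gift. So $v^*$ is the unique surplus-maximizing payoff.

If guards 4, 6 and 8 randomize uniformly and independently, then $S_t$ is uniform and no bet earns more than $B$. So the independent minmax of player 0 is at most $B$. That of guard 1 is $-2BQ$, and the others are $0$.

Now let the guards play a fixed consistent profile. Let player 0 bet correctly with probability $p\in(1/2,1)$ and work otherwise, and let each gift have a probability in $(0,1)$. The payoff vector is an invertible affine function of these $n$ probabilities, and it lies in $V^*$. Thus $V^*$ has nonempty interior.

**Part 1.** By Lemma 1 the strategy of Section 3 is defined. Its payoff is $v^*$ at every stage after the first $2q$, so its discounted payoff tends to $v^*$.

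Perturb the strategy as follows. At each stage, independently, player 0 and each of her neighbors *trembles* with probability $1/z$, and each other player trembles with probability $2^{-z}$. A player who trembles chooses her action and messages uniformly. Let $z\to\infty$ along a subsequence on which all beliefs converge.

Every history of player 0 can be explained by trembles of herself and her neighbors alone. Such an explanation has probability at least a constant times a power of $1/z$. So at each of her histories, her limit belief is that the hub and the relays have never trembled.

Conditional on this event, the prescribed action of a guard at a stage $t>2q$ depends only on the hub's letters from stage $t-2q$. Trembles are independent of these letters. Hence the history of player 0 is independent of the letters scheduled for the present and all later stages.

Nobody reacts to player 0. Whatever she does, she therefore expects each stage of Phase II to be consistent, with $S_t$ uniform given her history at that stage. Every bet then has expected payoff $0$, so working is optimal. In Phase I she expects a consistent stage with zero letters, so her prescribed bet is optimal.

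The payoff of any other player depends only on the gift she receives and on the action of player 0. Neither responds to the history. So every continuation strategy is optimal for her, and the assessment is a sequential equilibrium for every $\delta$.

Working guarantees $0$ to player 0, and her equilibrium payoff tends to $0$. Hence $w_0=0$.

**Part 2.** Let $z_t$ be the expected stage payoffs of the strategy in Proposition 1. Then
$$(1-\delta)\sum_t\delta^{t-1}z_t=(1-\delta)^2\sum_T\delta^{T-1}\sum_{t\le T}z_t\ge(1-\delta)^2\sum_TT\delta^{T-1}=1.$$
Thus $w_0(\delta)\ge1$. By (1), the sum of payoffs in any Nash equilibrium is at most $n-2$. ∎

*Proof of the Corollary.* Any of the algorithms in (a) would separate the two cases of Theorem 2 and so decide the halting problem.

In (b), the machine fails to halt exactly when some lower bound exceeds $1/2$. The machines that do not halt could then be enumerated, which is impossible.

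In (c), at the assigned $\delta$ we would have $w_0(\delta)\le1/2$ if the machine halts, and $w_0(\delta)\ge1$ otherwise. But $w_0(\delta)$ can be computed to any precision. Truncate the game, and apply Tarski's decision procedure to the resulting semialgebraic problem in behavior strategies. ∎

## Concluding remarks and open problems

Theorem 2 is compatible with the folk theorem. In our games the correlated minmax of player 0 is $0$. Her independent minmax is positive, since guards 4 and 7 cannot be independent, equal and uniform at once. The undecidability arises between these two classical levels.

The bound on messages is essential. If a relay could send $k$ whole letters at each stage, the argument for Part 1 would give efficiency for every machine. The infinite message sets of [3] therefore change the nature of the problem.

Several questions remain.

- We do not classify the networks without an induced $G_0$, such as cycles and complete graphs.
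- If payoffs are rescaled to $[-1,1]$, our gap depends on the machine. We do not know whether a fixed gap is possible.
- We do not exhibit a single game whose long-run minmax is a noncomputable number.
- In our equilibrium, players are indifferent among their actions during cooperation. We do not know whether strict incentives can be obtained.

## Appendix A. Proof of Lemma 1

Take an action on $\{1,\dots,q\}$ in which every point passes. Put $L_t(w)=0$ if $t\cdot w=t$. Color each nontrivial cycle of $w$ properly with $1,2,3$, and let $L_t(w)$ be the color of $t$ otherwise. Then $L_t$ is a label, and $L_{t\cdot w}(w)\ne L_t(w)$ whenever $L_t(w)\neq0$.

Let $\pi(t,w,p)=(t\cdot w,w,p)$, and write $z^\pi=z\circ\pi$. For $r=1,2,3$ define
$$\Delta_r=b^r+(a^r)^\pi,\qquad\Gamma_0=y^0+(x^0)^\pi,\qquad\Gamma_r=y^r+(x^r)^\pi+\Delta_r\,(x^0)^\pi.$$
Since $\pi$ commutes with the shift, $\Delta_2=\Delta_1^+$. The messages are
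$$M_{\mathsf C}=(\Delta_1,\Delta_3,\Gamma_0,\Gamma_1,\Gamma_2,\Gamma_3),\quad M_{\mathsf E}=e,\quad M_{\mathsf X}=x,\quad M_{\mathsf Y}=y,\quad M_{\mathsf D_r}=x\langle r\rangle.$$
They have the required lengths.

Guards 2, 4 and 6 receive their demands directly. Guard 3 recovers $f$ from $e$ and $\Delta_1$, then computes $e'$, and recovers $g$ from $\Delta_3$. Given $M_{\mathsf C}$, the equations for $\Gamma_0,\dots,\Gamma_3$ define a bijection between $x$ and $y$. This serves guards 5 and 7. Guard $7+r$ recovers $\xi$ as guard 3 does, and then uses
$$y\langle r\rangle=(x\langle r\rangle)^\pi+\Gamma_r+b^r\Gamma_0.$$

For guard 1, the syndrome word and $(\Delta_1,\Delta_3)$ are both linear in $\xi$. So it suffices to show that the syndrome vanishes when $\Delta_1=\Delta_3=0$, that is, when $f=e^\pi$ and $g=(e')^\pi$. We check its three kinds of bits.

- For $\alpha=(w_1,w_2,w_3)$, we have $g_t(i_\alpha)=f_{t\cdot w_1}(j_{w_2})=e_{t\cdot w_3}(j_{w_2})=g_t(i'_\alpha)$.
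- If $L_t(w)=0$, then $f_t(j_w)=e_{t\cdot w}(j_w)=e_t(j_w)$.
- If $L_t(w)=c\ne0$, then $g_t(i_{w,c})=e'_{t\cdot w}(i_{w,c})=0$, because $L_{t\cdot w}(w)\ne c$. ∎

## Appendix B. Proof of Lemma 2

Suppose that an $\eta$-accurate protocol exists. We construct a finite action in which less than a fraction $\lambda$ of the points fail. For $z\in\mathbb F_2^\Lambda$, let $|z|$ be the *fraction* of slots where $z$ equals 1.

### Step 1: from entropy to counting

By (P1), $H(e)\ge(1-\eta)d$ and $H(x),H(y)\ge(4-\eta)d$. With (P2), and (P3) for guards 2, 4 and 6, this gives
$$H(M_{\mathsf E}\mid e),\ H(M_{\mathsf X}\mid x),\ H(M_{\mathsf Y}\mid y)\le2\eta d.$$
Let $Z$ consist of $M_{\mathsf C}$ and the demand word of guard 1. Then $H(Z)\le(6+\eta)d$, so
$$H(S\mid Z)\ge(5-2\eta)d.\tag{2}$$
Guards 3, 5 and 7 give
$$H(\xi\mid e,Z),\ H(y\mid x,Z),\ H(x\mid y,Z)\le3\eta d.\tag{3}$$
Hence $H(\xi\mid Z)\le(1+3\eta)d$ and $H(x\mid\xi,Z)\ge(4-8\eta)d$.

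Given $\xi$ and $Z$, the word $x$ is determined by $x\langle r\rangle$ and $3d$ further bits. So $H(x\langle r\rangle\mid\xi,Z)\ge(1-8\eta)d$, and the same holds for $y\langle r\rangle$. On the other hand, guard $7+r$ gives $H(x\langle r\rangle,y\langle r\rangle\mid\xi,Z)\le(1+3\eta)d$. Therefore
$$H(y\langle r\rangle\mid x\langle r\rangle,\xi,Z),\ H(x\langle r\rangle\mid y\langle r\rangle,\xi,Z)\le11\eta d.\tag{4}$$

Concatenate many independent copies of the protocol, and keep writing $q$ and $d$ for the new sizes. Each conditional entropy in (2)–(4) is the difference of the entropies of two tuples. Call an outcome *typical* if each of these finitely many tuples takes a value of probability $2^{-H\pm o(d)}$, where $H$ is its entropy. By the law of large numbers, typical outcomes have probability at least $1/2$.

Fix a value of $Z$ given which they still have probability at least $1/2$. This fixes the label word $L$ and the syndrome word. Let $\Omega$ be the set of values of $S$ in typical outcomes with this $Z$, and put $\gamma=12\eta$. Taking ratios of probabilities gives, for large $d$:

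**(C1)** $\Omega$ has at least $2^{(5-\gamma)d}$ elements.

**(C2)** On $\Omega$, each of the following takes at most $2^{\gamma d}$ values: $\xi$ given $e$; $y$ given $x$; $x$ given $y$; and either $r$-th probe given $\xi$ and the other $r$-th probe.

### Step 2: dependent random choice

View $\Omega$ as a bipartite graph between the set $\mathcal X$ of its words $\xi$ and the set $\mathcal Y$ of its pairs $(x,y)$. By (C2), $\#\mathcal X\le2^{(1+\gamma)d}$ and $\#\mathcal Y\le2^{(4+\gamma)d}$. By (C1), the density is at least $2^{-3\gamma d}$, and
$$\#\mathcal X\ge2^{(1-2\gamma)d},\qquad\#\mathcal Y\ge2^{(4-2\gamma)d}.$$

Draw $k_0=\lceil\gamma^{-1/2}\rceil$ independent uniform elements of $\mathcal Y$, and consider their common neighbors. By convexity, the expected number of these is at least
$$2^{-3\gamma k_0d}\,\#\mathcal X\ge2^{(1-8\sqrt\gamma)d}.$$

Call a quadruple in $\mathcal X^4$ *poor* if it has fewer than $2^{-8d/k_0}\#\mathcal Y$ common neighbors. The expected number of poor quadruples among the common neighbors of the sample is at most $(\#\mathcal X)^42^{-8d}\le1$.

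Delete one member of each such quadruple. For some sample, and for large $d$, this leaves a set $\mathcal U\subseteq\mathcal X$ with at least $2^{(1-9\sqrt\gamma)d}$ elements. *Every* quadruple from $\mathcal U$ has at least $2^{(4-10\sqrt\gamma)d}$ common neighbors.

### Step 3: the masks preserve weights

Fix $\xi_0\in\mathcal U$, and put
$$\mathcal D=\{\xi+\xi_0:\xi\in\mathcal U\},\qquad\mathcal R=\{(a^r(\zeta),b^r(\zeta)):\zeta\in\mathcal D,\ r=1,2,3\}.$$
By linearity the syndrome vanishes on $\mathcal D$, and $(0,0)\in\mathcal R$.

Take three members $(a_j,b_j)$ of $\mathcal R$, coming from $\xi_j+\xi_0$ and $r_j$ for $j=1,2,3$. Let $J_a$ be the union of the supports of the $a_j$, and let $J_b$ be that of the $b_j$. A common neighbor $(x,y)$ of $\xi_0,\dots,\xi_3$ can be specified in four steps.

1. Give the three $x$-probes at $\xi_0$, and $x^0$ on $J_a$. This takes $3d+\#J_a$ bits. It determines the $r_j$-th $x$-probe at $\xi_j$, which differs from the one at $\xi_0$ by $a_jx^0$.
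2. Give the six corresponding $y$-probes. By (C2) there are at most $2^{6\gamma d}$ choices. They determine each $b_jy^0$, and so $y^0$ on $J_b$.
3. Give $y^0$ outside $J_b$. This takes $d-\#J_b$ bits and determines $y$.
4. Give $x$. There are at most $2^{\gamma d}$ choices.

Comparing with Step 2 gives $\#J_b-\#J_a\le17\sqrt\gamma\,d$. Exchanging $x$ and $y$ gives the same bound on $\#J_a-\#J_b$.

For three bits, the following identity holds over the integers:
$$z_1\oplus z_2\oplus z_3=\sum_jz_j-2\sum_{j<j'}(z_j\vee z_{j'})+4(z_1\vee z_2\vee z_3).$$
Put $\theta=221\gamma^{1/4}$. Since members of $\mathcal R$ may be repeated, the bound on unions applies to every term. So any three members of $\mathcal R$ satisfy
$$\Big|\,|a_1+a_2+a_3|-|b_1+b_2+b_3|\,\Big|\le\theta.\tag{5}$$

By (C2), the $e$-components of $\mathcal D$ form a set of density at least $2^{-10\sqrt\gamma d}$ in $\mathbb F_2^\Lambda$. Let $\mu$ be the mean distance from a uniform point to this set. The bounded differences inequality [19] shows that its density is at most $\exp(-2d\mu^2)$. So $\mu\le2\gamma^{1/4}\le\theta$.

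For $u\in\mathbb F_2^\Lambda$, choose $\zeta(u)=(e,f,g)\in\mathcal D$ with $e$ nearest to $u$. For uniform $u$,
$$\mathbb E|u+e|\le\theta.\tag{6}$$

### Step 4: one permutation explains all the masks

We claim that there is a permutation $\pi$ of $\Lambda$ with
$$|b+a\circ\pi|\le\theta':=230\,\theta\qquad\text{for all }(a,b)\in\mathcal R.\tag{7}$$

Let $\varphi(u)$ be the $f$-component of $\zeta(u)$. For each slot $\omega$, let $\hat\varphi_\omega(J)$, $J\subseteq\Lambda$, be the Fourier coefficients of $u\mapsto(-1)^{\varphi(u)(\omega)}$.

Take $u_1,u_2$ independent and uniform. Let $u_3=u_1+u_2+z$, where the bits of $z$ are independent and equal 1 with probability $1/4$. By (5) and (6),
$$\mathbb E|\varphi(u_1)+\varphi(u_2)+\varphi(u_3)|\le\tfrac14+4\theta,\qquad\mathbb E|\varphi(u_1)+\varphi(u_2)|\ge\tfrac12-3\theta.$$
The second inequality uses $(0,0)\in\mathcal R$. In Fourier terms these read
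$$\frac1d\sum_\omega\sum_J\hat\varphi_\omega(J)^32^{-\#J}\ge\tfrac12-8\theta,\qquad\frac1d\sum_\omega\hat\varphi_\omega(\varnothing)^2\le6\theta.$$

Let $c_\omega$ be the largest coefficient of a singleton, attained at $\{\pi_0(\omega)\}$. By Parseval's identity,
$$\sum_{J\ne\varnothing}\hat\varphi_\omega(J)^32^{-\#J}\le\max\Big(\frac{c_\omega}2,\frac14\Big)\le\frac12-\frac{1-c_\omega}8.$$
So the average of $1-c_\omega$ is at most $112\,\theta$. Equivalently,
$$\mathbb E|\varphi(u)+u\circ\pi_0|\le56\,\theta.\tag{8}$$

For any $(a,b)\in\mathcal R$, both $u$ and $u+a$ are uniform. Thus (5) and (6) give $\mathbb E|b+\varphi(u)+\varphi(u+a)|\le3\theta$. With (8), this yields $|b+a\circ\pi_0|\le115\,\theta$.

Finally, let $z_0$ be the indicator of the slots outside the image of $\pi_0$. Then $(u+z_0)\circ\pi_0=u\circ\pi_0$, so
$$|z_0|\le3\theta+\mathbb E|\varphi(u)+\varphi(u+z_0)|\le115\,\theta.$$
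Changing $\pi_0$ at $|z_0|d$ slots makes it a permutation. This proves (7).

### Step 5: the permutation acts on time

Let $\omega^+$ be the slot obtained from $\omega=(t,w,p)$ by increasing $p$, or a symbol $*$ if $p=\ell_w$. Set $\pi(*)=*$ and $u(*)=0$. Call $\omega$ *regular* if $\pi(\omega^+)=(\pi\omega)^+$.

Apply (7) to the first two mask pairs of $\zeta(u)$. The shift does not increase weights, so (6) gives
$$\mathbb E|(u\circ\pi)^++u^+\circ\pi|\le2\theta'+2\theta\le3\theta'.$$
At an irregular slot the two terms differ with probability $1/2$. So there are at most $6\theta'd$ irregular slots.

Call a slot *first* if $p=1$. Suppose that $\omega$ is first and $\pi\omega$ is not. Then $\pi\omega=(\pi\omega')^+$ for a unique slot $\omega'$. This slot is irregular, since otherwise $\omega=(\omega')^+$. Distinct $\omega$ give distinct $\omega'$. So at most $6\theta'd$ first slots are mapped to slots that are not first.

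A *chain* is the set of slots with given $(t,w)$. Call it *good* if all its slots are regular and its first slot is mapped to a first slot. At most $12\theta'd$ chains are not good. A good chain is mapped, in order, onto a whole chain of the same length. The lengths $\ell_w$ are distinct, so the image has the same type.

For each $w$, the good chains therefore define a partial injection of $\{1,\dots,q\}$. Extend it to a permutation $\tau_w$, and put $\pi'(t,w,p)=(\tau_wt,w,p)$. Then $\pi'$ differs from $\pi$ on at most $12m\theta'd$ slots.

Set $\beta=13m^2\theta'$. Let $t$ be uniform on $\{1,\dots,q\}$ and independent of $u$. By (6) and (7), for $\zeta(u)=(e,f,g)$, each of the equalities
$$e_t=u_t,\qquad f_t=(e\circ\pi')_t,\qquad g_t=(e'\circ\pi')_t\tag{9}$$
fails with probability at most $\beta$. The same is true when $t$ is replaced by its image under a fixed permutation.

### Step 6: the permutations pass the test

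Write $\approx$ for one use of (9). Recall that the syndrome of $\zeta(u)$ vanishes, and that $L$ and the $\tau_w$ do not depend on $u$.

*Products.* Let $\alpha=(w_1,w_2,w_3)\in\mathcal T$ and $j=j_{w_2}$. Then
$$g_t(i_\alpha)\approx f_{\tau_{w_1}t}(j)\approx e_{\tau_{w_2}\tau_{w_1}t}(j)\approx u_{\tau_{w_2}\tau_{w_1}t}(j),$$
$$g_t(i'_\alpha)\approx e_{\tau_{w_3}t}(j)\approx u_{\tau_{w_3}t}(j).$$
The left sides are equal, and distinct bits of $u$ differ with probability $1/2$. Hence
$$\mathbb P(\tau_{w_2}\tau_{w_1}t\ne\tau_{w_3}t)\le10\beta.\tag{10}$$

*Fixed points.* If $L_t(w)=0$, then
$$u_t(j_w)\approx e_t(j_w)=f_t(j_w)\approx e_{\tau_wt}(j_w)\approx u_{\tau_wt}(j_w).$$
So $\mathbb P(L_t(w)=0,\ \tau_wt\ne t)\le6\beta$. If $L_t(w)=c\ne0$ and $\tau_wt=t$, then
$$0=g_t(i_{w,c})\approx e'_t(i_{w,c})=e_t(j_w)\approx u_t(j_w).$$
So $\mathbb P(L_t(w)\ne0,\ \tau_wt=t)\le4\beta$.

*The action.* Define a right action of the free group by $t\cdot s=\tau_st$ for $s\in\Sigma$. Apply (10) to $(1,1,1)$ and to $(s,s^{-1},1)$. It shows that $\tau_1$ differs from the identity on at most a fraction $10\beta$ of the points, and that $\tau_{s^{-1}}$ differs from $\tau_s^{-1}$ on at most a fraction $20\beta$.

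Every word of $W$ has length less than $m$. Induction along its prefixes, using (10), adds at most $30\beta$ for each letter. Thus
$$\mathbb P(\tau_wt\ne t\cdot w)\le30m\beta\qquad(w\in W).$$

Since $|K|\le m$, the set $\{w\in K:t\cdot w=t\}$ equals $L_t^{-1}(0)$ except with probability at most
$$40m^2\beta=40\cdot13\cdot230\cdot221\,m^4(12\eta)^{1/4}<10^8m^4\eta^{1/4}=\lambda.$$
Every $L_t^{-1}(0)$ belongs to $\mathcal P$. So less than a fraction $\lambda$ of the points fail the test, and by Theorem 1 the machine halts. ∎
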